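\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dt}{\delta t}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Dom}{Dom}

\title{Exact and Fisher-Efficient Natural Gradient Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

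\begin{document}
\maketitle

\begin{abstract}
We prove a Cram\'er--Rao bound for sampling with stochastic gradients.
Whatever its memory and running time, a sampler cannot estimate averages
under a Gibbs distribution with a smaller asymptotic variance per gradient
than the Langevin diffusion in the Fisher metric, that is, the metric given
by the covariance of the gradients.

A modification of Ollivier's TANGO algorithm reaches this bound. It stores
two vectors, uses one gradient per step, and preserves the Gibbs
distribution exactly at a constant learning rate, for any Lipschitz loss and
any bounded noise. On smooth losses, convex or not, its variance matches the
bound with leading constant $1$ at low temperature, uniformly in the height
of the barriers of the loss.

Thus the Fisher efficiency of the natural gradient extends from optimization
to sampling, and can be obtained without storing any matrix.
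\end{abstract}

Let $F$ be a Lipschitz loss on a parameter space $\Theta$, which is either
$\R^d$ or the torus $\R^d/\mathbb{Z}^d$. We want to compute averages
$\pi(\varphi)=\int\varphi\dd\pi$ under the Gibbs distribution
\begin{equation}
\pi(\theta)\propto e^{-\beta F(\theta)},
\end{equation}
assumed to be normalizable. For instance, if $F$ is the average log-loss over
$\beta$ data points, then $\pi$ is the Bayesian posterior for a flat prior.

The loss is only seen through an \emph{oracle}. This is a Markov kernel $P$
which answers each query $\theta$ with a fresh vector $g\sim P_\theta$ such
that
\begin{equation}
|g|\leq G,\qquad \E g=\nabla F(\theta)\quad\text{for almost every }\theta .
\end{equation}
The numbers $\beta$ and $G$ are known. The matrices
\begin{equation}
J(\theta):=\E\,gg^\top,\qquad C(\theta):=\Cov(g)
\end{equation}
are not. When $g$ is the gradient of the log-loss of a random data point, $J$
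is the outer product form of the Fisher matrix, and $C=J$ at critical points
of $F$.

\begin{defi}[Gibbs TANGO]
Let $M\geq d$ and $0<r\leq 1/M$. Set
\begin{equation}
\dt:=\frac2\beta,\qquad R:=\frac1{4G},\qquad \gamma:=\frac{R^2}{M},\qquad
\tau(v):=1-\frac{|v|^2}{R^2},
\end{equation}
and let $\nu$ be the probability density proportional to $\tau^{M-1}$ on the
ball $|v|<R$. The algorithm maintains a parameter $\theta$ and a velocity $v$
in this ball.
\begin{itemize}
\item The parameter moves according to
$\mathrm{d}\theta_t/\mathrm{d}t=-\dt\,v_t$.
\item At the times of a Poisson process of rate $1$, query
$g\sim P_{\theta_t}$ and replace $v$ with $T_gv:=w(1)$, where
\begin{equation}\label{eq:kick}
w(0)=v,\qquad w'(u)=\frac{\gamma\,\tau(w(u))}{1+2u\;g\cdot w(u)}\;g .
\end{equation}
\item At the times of an independent Poisson process of rate $r$, redraw $v$
from $\nu$.
\end{itemize}
At time $n$, after $n$ gradients on average, it returns
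$\hat\varphi_n:=\frac1n\int_0^n\varphi(\theta_t)\dd t$.
\end{defi}

For $\beta\geq d^2$, the \emph{default tuning} is $M=\beta^{1/2}$ and
$r=\beta^{-3/4}$. It depends neither on the loss nor on $\varphi$.

For large $M$, typically $\tau(v)$ is close to $1$ and $g\cdot v$ is small.
Expanding \eqref{eq:kick} then gives
\begin{equation}\label{eq:tango}
T_gv\approx v+\gamma g-\gamma\,(g\cdot v)\,g .
\end{equation}
This is the velocity update of the outer product variant of TANGO
\cite{Oll17}, an optimizer that follows the natural gradient at small
learning rates. In TANGO the velocity also shrinks slightly at each step.
Here that role is played by the rare redraws.

Our results are as follows.
\begin{enumerate}
\item Gibbs TANGO preserves $\pi$ exactly, with no accept--reject step and no
estimate of the noise (Theorem~\ref{thm:exact}).
\item With $n$ gradients, every sampler has local mean square error at least
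$V_*(\varphi)/n$ asymptotically, where
\begin{equation}\label{eq:Vstar}
V_*(\varphi):=\beta^2\,\sup_{h\text{ smooth}}\
\frac{\Cov_\pi(\varphi,h)^2}{\int\nabla h^\top C^{-1}\nabla h\dd\pi}.
\end{equation}
On smooth problems Gibbs TANGO achieves this up to a factor
$1+O(\beta^{-1/4})$, simultaneously for all $\varphi$ that do not oscillate
below the thermal scale $\beta^{-1/2}$. This is the main result
(Theorem~\ref{thm:main}).
\item In a regular statistical model, Gibbs TANGO yields at least one
effective sample per $\beta$ gradients as $\beta\to\infty$, whatever the
dimension and conditioning (Corollary~\ref{cor:epoch}). The bouncy particle
sampler, run with the same oracle, always misses \eqref{eq:Vstar} by a factor
at least $2\sqrt d$ (Proposition~\ref{prop:bps}).
\item When the noise dominates the mean gradient, Gibbs TANGO converges to
the natural Langevin diffusion, including the drift term due to the variation
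of the metric (Theorem~\ref{thm:langevin}).
\end{enumerate}

Here is the informal reason why \eqref{eq:tango} is related to sampling. Fix
$g$ and take $v\sim\mathcal N(0,\frac\gamma2\Id)$. In \eqref{eq:tango}, the
term $\gamma g$ adds $\gamma^2gg^\top$ to the second moment of $v$. The last
term, whose original purpose was to invert the Fisher matrix, removes the
same amount up to $O(\gamma^3)$. So fluctuation and dissipation balance for
each individual gradient, and the density of $v$ is approximately multiplied
by $1+2g\cdot v$. This factor is \emph{affine} in $g$, so its average
$1+2\nabla F\cdot v$ does not depend on the noise. Meanwhile, the motion of
$\theta$ changes the Gibbs density at relative rate
$-\beta\,\dt\,\nabla F\cdot v$. The two effects cancel when $\dt=2/\beta$.
Equation \eqref{eq:kick} is chosen to make the factor $1+2g\cdot v$ exact.

\paragraph{Related work.}
For locating a minimum, the best use of noisy gradients is well understood:
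the natural gradient \cite{Ama98} and averaged SGD \cite{PJ92} both reach the
Cram\'er--Rao bound. TANGO \cite{Oll17} connects these two algorithms. The
convergence theorem of \cite{Oll17} concerns finite horizons, and says
nothing about the stationary law or about efficiency.

Stochastic gradient Langevin dynamics \cite{WT11} is biased at constant
learning rate. With decreasing rates its mean square error is of order
$n^{-2/3}$ \cite{TTV16}. The Fisher metric was proposed for sampling in
\cite{GC11}. It is known that natural gradient descent with learning rate
$2/\beta$ samples the Gaussian approximation of a posterior
\cite{AKW12,MHB17}, and that in this approximation it mixes in about one
epoch \cite{NYF22}. Balancing gradient noise by a friction equal to its
estimated covariance is the principle of \cite{CFG14,SZLS15,MW18}. All these
methods are approximate on general targets.

Exact sampling from stochastic gradients is possible with piecewise
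deterministic processes, such as the bouncy particle sampler
\cite{BVD18,PGCP17} and the zig-zag process \cite{BFR19}. As here, the reason
is that the invariance condition is linear in the gradient. The closest
construction to ours is that of Monmarch\'e, Rousset and Zitt \cite{MRZ20},
who obtain exact samplers from small random velocity jumps along the
gradient, at a state-dependent rate. So exactness is not new in itself. What
matters for efficiency is that $T_g$ is deterministic and is applied to every
gradient, so that none is discarded and almost no noise is added. We build
$T_g$ by Moser's method \cite{Mos65}.

Lower bounds for sampling with noisy gradients or subsampled data appear in
\cite{CBL22,JPS20}. They give orders of magnitude. We know of no earlier
bound with a sharp constant for each target and observable. Ours is an
information inequality on trajectories, in the spirit of the
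fluctuation--response inequalities of statistical physics \cite{DS20}. Our
upper bound tests the generator against functions linear in the velocity, as
in the hypocoercive estimates of \cite{CLW23,LW22}. Those estimates lose
constant factors. We avoid this by arguing as in the variational principles
for non-reversible chains \cite{GL14}.

\paragraph{Discussion and shortcomings.}
Exactness and the lower bound hold at every $\beta$, but the two variance
bounds only meet when $\beta$ is large. The lower-order terms depend
polynomially on the dimension and on the conditioning of $C$. We have not
optimized them.

The lower bound is relative to the oracle. An algorithm that can evaluate one
data point at several parameters, for instance to build a control variate,
has a stronger oracle and may do better. Our results then apply to the new
gradient estimator, provided it is bounded.

The speed limit $|v|<1/(4G)$ keeps $1+2g\cdot v$ positive. It requires
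bounded gradients, and it can prevent the algorithm from following the
natural gradient far from equilibrium. Our finite-time bounds assume a
stationary start, and we give no useful estimate of the burn-in.

Theorem~\ref{thm:main} is stated on the torus to avoid assumptions at
infinity. The two finite-time inequalities behind it also hold on $\R^d$.

\paragraph{Implementation remarks: computing $T_g$, minibatches.}
No differential equation needs to be integrated. Let $2\ell$ be the length of
the chord of the ball through $v$ in the direction $g$, and let
$x=g\cdot v/(\ell|g|)\in(-1,1)$ be the position of $v$ on it. Then $T_gv$ is
the point of this chord whose position $x'$ solves
\begin{equation}
\int_{-1}^{x'}(1+2\ell|g|y)(1-y^2)^{M-1}\dd y=\int_{-1}^{x}(1-y^2)^{M-1}\dd y .
\end{equation}
The left-hand side is increasing in $x'$. So a step costs $O(d)$ operations
and one scalar root search, which we treat as exact. A sample from $\nu$ is
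$RX/\sqrt{|X|^2+2Y}$, with independent $X\sim\mathcal N(0,\Id)$ and
$Y\sim\mathrm{Gamma}(M)$.

A minibatch of size $b$ divides $C$ by $b$ and costs $b$ gradients. It leaves
the bound per gradient unchanged.

\paragraph{Gibbs TANGO as an exact sampler.}
This property requires neither smoothness nor invertibility of the Fisher
matrix.

\begin{thm}\label{thm:exact}
For every oracle, $\mu:=\pi\otimes\nu$ is invariant under Gibbs TANGO.
\end{thm}

We first record the moments of $\nu$. Under $\nu$, the variable $\tau$ has
law $\mathrm{Beta}(M,d/2)$. Hence
\begin{equation}\label{eq:mom1}
\bar\tau:=\E\tau=\frac{M}{M+d/2}\geq\frac23,\qquad
\Var\tau\leq\frac d{2M^2},\qquad
\sigma^2:=\E v_1^2=\frac{R^2}{2M+d}=\frac{\gamma\bar\tau}2,
\end{equation}
and $\E|v|^4\leq d(d+2)\sigma^4$. By rotational symmetry,
$\E(v^\top Av)^2=\frac{\E|v|^4}{d(d+2)}\big((\tr A)^2+2\tr A^2\big)$ for
symmetric $A$. So for any matrix $A$, with Frobenius norm $|A|$, and any
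$|g|\leq G$,
\begin{equation}\label{eq:mom2}
\Var(v^\top Av)\leq2\sigma^4|A|^2,\qquad
\E(g\cdot v)^2\leq\frac1M,\qquad \E(g\cdot v)^4\leq\frac1{M^2}.
\end{equation}

\begin{lem}\label{lem:kick}
Let $|g|\leq G$ and write $s=g\cdot v$. The map $T_g$ is a diffeomorphism of
the open ball, and sends $\nu$ to $(1+2s)\nu$. One has
$T_gv=v+\gamma\omega^+g$ and $T_g^{-1}v=v-\gamma\omega^-g$, where the scalars
$\omega^\pm=\omega^\pm(g,v)$ satisfy
\begin{gather}
\omega^\pm=\tau(v)(1-s)+O(s^2+1/M),\label{eq:omega}\\
\int\omega^+\dd\nu=\int(1+2s)\,\omega^-\dd\nu=\bar\tau,\qquad
\Var_\nu\omega^+=O(1/M).\label{eq:omegamean}
\end{gather}
The implied constants are absolute.
\end{lem}

\begin{proof}
On the closed ball $|s|\leq1/4$. So the vector field
$b_u=\gamma\tau g/(1+2us)$ is smooth for $u\in[0,1]$. It vanishes on the
boundary, so its flow consists of diffeomorphisms of the open ball.

Since $\gamma M=R^2$, we have $\nabla(\gamma\tau\nu)=-2v\nu$. Therefore
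$\nu_u:=(1+2us)\nu$ satisfies
\[
\partial_u\nu_u+\dive(b_u\nu_u)=2s\nu+g\cdot\nabla(\gamma\tau\nu)=0 .
\]
By Liouville's formula, the flow sends $\nu_0$ to $\nu_1$.

Along a trajectory, $w'=\gamma a(u)g$ with
$a(u)=\tau(w)/(1+2u\,g\cdot w)\in[0,2]$. Thus $g\cdot w$ varies by at most
$2\gamma G^2=1/(8M)$, and $\tau(w)$ varies by at most
$4\gamma\sup|g\cdot w|/R^2\leq1/M$. If $v$ is either endpoint of the
trajectory, this gives
\[
\int_0^1a(u)\dd u=\int_0^1\frac{\tau(v)}{1+2us}\dd u+O(1/M)
=\tau(v)(1-s)+O(s^2+1/M).
\]
The left-hand side defines $\omega^+$ when $v=w(0)$, and $\omega^-$ when
$v=w(1)$. This proves \eqref{eq:omega}.

Next, $\int(T_gv-v)\dd\nu=\int2sv\dd\nu=2\sigma^2g=\gamma\bar\tau g$, so
$\int\omega^+\dd\nu=\bar\tau$. (For $g=0$, simply $\omega^\pm=\tau$.) The
second equality in \eqref{eq:omegamean} follows from
$\omega^-(g,T_gv)=\omega^+(g,v)$. Finally
$\omega^+-\bar\tau=\tau-\bar\tau+O(|s|+1/M)$, and
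\eqref{eq:mom1}--\eqref{eq:mom2} bound the variance.
\end{proof}

From now on $\ip\cdot\cdot$ and $\norm\cdot$ refer to $L^2(\mu)$. For a
function $f(\theta,v)$, set
\[
\Pi f:=\int f\dd\nu,\qquad f^\perp:=f-\Pi f,\qquad
f^+:=f(\theta,T_gv),\qquad f^-:=f(\theta,T_g^{-1}v).
\]
In expressions involving these functions, $\E_g$ is the average over
$g\sim P_\theta$, and $\E$ also averages over $(\theta,v)\sim\mu$. By
Lemma~\ref{lem:kick}, for any integrable function $k$,
\begin{equation}\label{eq:tilt}
\E\,k(\theta,g,T_gv)=\E\big[(1+2g\cdot v)\,k(\theta,g,v)\big].
\end{equation}
Let $\cT:=-\dt\,v\cdot\nabla_\theta$, and let $\Dom$ be the space of
$f\in L^2(\mu)$ such that $\cT f\in L^2(\mu)$ in the sense of distributions.

\begin{lem}\label{lem:ibp}
Gibbs TANGO defines a strongly continuous semigroup on $L^2(\mu)$, whose
generator is $\cL f=\cT f+\E_g[f^+-f]-rf^\perp$ with domain $\Dom$. For
$f,h\in\Dom$,
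\begin{align}
\ip h{\cL f}&=-\ip{\cT h}f-\E\big[(h^+-h)f^+\big]-r\ip h{f^\perp},
\label{eq:ibp}\\
-\ip f{\cL f}&=\tfrac12\,\E(f^+-f)^2+r\norm{f^\perp}^2 .\label{eq:energy}
\end{align}
\end{lem}

\begin{proof}
The function $\ln\pi$ is Lipschitz and $v$ is bounded. So the isometry
$f\mapsto\sqrt\pi f$ turns $\cT$ into the skew-adjoint generator of free
motion on $L^2(\mathrm{d}\theta\otimes\nu)$, plus a bounded multiplication
operator. It follows that $\cT$, with domain $\Dom$, generates free motion on
$L^2(\mu)$, and that
\begin{equation}\label{eq:flight}
\ip h{\cT f}+\ip{\cT h}f=-\beta\,\dt\;\E\big[(\nabla F\cdot v)fh\big]
=-\E\big[f^+h^+-fh\big].
\end{equation}
The last equality uses $\beta\,\dt=2$, $\E_gg=\nabla F$ and \eqref{eq:tilt}.

By \eqref{eq:tilt} again, $\E(f^+)^2\leq\frac32\norm f^2$. Thus $\cL$ is a
bounded perturbation of $\cT$, and generates a semigroup with the same
domain. Its Dyson series around $\cT-(1+r)$ is the expansion of the
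transition operator of Gibbs TANGO according to the number of jumps.

Adding $\E[h(f^+-f)]-r\ip h{f^\perp}$ to the value of $\ip h{\cT f}$ given by
\eqref{eq:flight} yields \eqref{eq:ibp}. For $h=f$, equation
\eqref{eq:flight} reads $\ip f{\cT f}=-\frac12\E[(f^+)^2-f^2]$, and the same
addition yields \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $h=1$ in \eqref{eq:ibp}. Then $\int\cL f\dd\mu=0$ on the whole domain of
$\cL$. So $\int e^{t\cL}f\dd\mu$ is constant in $t$ for $f\in\Dom$, and by
density for all $f\in L^2(\mu)$.
\end{proof}

\paragraph{Fisher efficiency of Gibbs TANGO.}
We compare with arbitrary randomized algorithms. An \emph{algorithm with
budget $n$} makes either $n$ queries, or a Poisson number of queries with
mean $n$, drawn in advance. It may be given one exact sample of $\pi$ for
free. Each query point, and the output $\hat\varphi_n$, may depend on
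everything seen before. Let $q_n(A)$ be the expected number of queries in the
set $A$, divided by $n$.

An algorithm may have the answer for one particular oracle built in. As usual
in efficiency theory, we rule this out by measuring the risk over a small
neighborhood. Say that an oracle $P'$, with target $\pi'$, is
\emph{$\rho$-close} to $P$ if
$|\mathrm{d}P'_\theta/\mathrm{d}P_\theta-1|\leq\rho$ for all $\theta$. The
\emph{local risk} at $P$ is
\begin{equation}
\cR(\varphi):=\lim_{\rho\to0}\ \liminf_{n\to\infty}\
\sup_{P'\ \rho\text{-close to }P}\
n\,\E_{P'}\big(\hat\varphi_n-\pi'(\varphi)\big)^2 .
\end{equation}
An algorithm has \emph{design} $q$ if $q_n$ converges weakly for every $P'$
close enough to $P$, and this limit tends to $q$ as $\rho\to0$. A
\emph{sampler} is an algorithm with design $\pi$. This covers every
consistent Monte Carlo method that queries a fixed number of gradients at its
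current point, with any post-processing of the results.

\begin{thm}\label{thm:main}
Let $\Theta$ be the torus. Assume that $F$ is twice continuously
differentiable with $\nabla^2F\succcurlyeq-\Lambda\Id$, and that $C$ is
$\Lambda$-Lipschitz with $C\succcurlyeq\Lambda^{-1}\Id$. Let $\varphi$ range
over bounded measurable functions.
\begin{enumerate}
\item Every sampler satisfies $\cR(\varphi)\geq V_*(\varphi)$ for every
$\varphi$.
\item For every $q\neq\pi$ there is a $\varphi$ for which all algorithms with
design $q$ satisfy $\cR(\varphi)>V_*(\varphi)$.
\item Let $\beta\geq d^2$. Gibbs TANGO with the default tuning, started
anywhere, is a sampler, and for every $\varphi$,
\begin{equation}\label{eq:main}
\cR(\varphi)\leq\big(1+K\beta^{-1/4}\big)\,V_*(\varphi)
+K\beta^{3/4}\Var_\pi\varphi ,
\end{equation}
where $K$ is a polynomial in $d$, $G$ and $\Lambda$. When started from $\mu$,
the same bound holds for $n\,\E(\hat\varphi_n-\pi(\varphi))^2$ at every
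$n\geq\beta^{3/4}$.
\end{enumerate}
\end{thm}

Part 2 justifies the comparison with samplers. Placing the queries
differently can help for one observable, but only at the expense of another.

To interpret the last term of \eqref{eq:main}, take $h=\varphi$ in
\eqref{eq:Vstar}. If $\int|\nabla\varphi|^2\dd\pi=O(\beta)\Var_\pi\varphi$,
then $V_*(\varphi)$ is at least of order $\beta\Var_\pi\varphi$, and so
\[
\cR(\varphi)=\big(1+O(\beta^{-1/4})\big)V_*(\varphi).
\]
The constant $K$ does not involve any spectral gap of $\pi$. In particular,
the leading constant is sharp when $\varphi$ separates two modes and
$V_*(\varphi)$ is exponentially large in $\beta$.

We derive Theorem~\ref{thm:main} from two more general results. The first is
the lower bound. Write
\[
I_q(h):=\beta^{-2}\int\nabla h^\top C^{-1}\nabla h\dd q ,
\]
so that $V_*(\varphi)=\sup_h\Cov_\pi(\varphi,h)^2/I_\pi(h)$.

\begin{thm}\label{thm:lower}
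Let $\varphi$ be bounded. Let $h$ be smooth with compact support, with
$\Cov_\pi(\varphi,h)\neq0$, and assume that $C$ is uniformly positive
definite on the support of $h$.

If an algorithm is unbiased for all oracles close enough to $P$, then
\begin{equation}\label{eq:CR}
\Var\hat\varphi_n\geq\frac{\Cov_\pi(\varphi,h)^2}{\Var_\pi h+nI_{q_n}(h)} .
\end{equation}
If $\Theta$ is the torus and $C$ is continuous, then any algorithm with
design $q$, biased or not, satisfies
\begin{equation}\label{eq:LAM}
\cR(\varphi)\geq\Cov_\pi(\varphi,h)^2/I_q(h).
\end{equation}
\end{thm}

\begin{proof}
Set $S(\theta,g):=\beta^{-1}\nabla h^\top C^{-1}(g-\E_gg)$, with $S=0$
outside the support of $h$. This function is bounded, and
\[
\E_gS=0,\qquad\E_g[Sg]=\beta^{-1}\nabla h,\qquad
\E_gS^2=\beta^{-2}\nabla h^\top C^{-1}\nabla h .
\]
So for small $\eps$, the kernel $P^\eps_\theta:=(1+\eps S)P_\theta$ is an
oracle for the loss $F+\eps h/\beta$. It is $|\eps|\norm S_\infty$-close to
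$P$. Its target is $\pi^\eps\propto e^{-\eps h}\pi$, so
$\psi(\eps):=\pi^\eps(\varphi)$ has derivative $-\Cov_{\pi^\eps}(\varphi,h)$.

The algorithm observes its own random seed, the free sample $\theta_0$, and
the answers $g_k$ to its queries $\theta_k$, for $1\leq k\leq N$. The
likelihood ratio of these observations with respect to $\eps=0$ is
\[
\frac{\pi^\eps(\theta_0)}{\pi(\theta_0)}\prod_{k=1}^N(1+\eps S_k),
\qquad S_k:=S(\theta_k,g_k).
\]
This ratio and its derivative in $\eps$ grow at most exponentially with $N$,
so we may differentiate under expectations. The score is
\[
\pi^\eps(h)-h(\theta_0)+\sum_{k=1}^N\frac{S_k}{1+\eps S_k}.
\]
Under $P^\eps$ its terms are martingale differences. Hence the Fisher
information satisfies
\begin{equation}\label{eq:info}
\mathcal I_n(\eps)\leq\Var_{\pi^\eps}h
+\frac{n\,I_{q_n^\eps}(h)}{1-|\eps|\norm S_\infty},
\end{equation}
where $q_n^\eps$ is the query distribution under $P^\eps$. The Cram\'er--Rao
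inequality at $\eps=0$ gives \eqref{eq:CR}.

For \eqref{eq:LAM} we use the van Trees inequality \cite{GL95}. It states
that for a smooth probability density $\lambda$ on $[-a,a]$, vanishing at the
endpoints, and for any estimator,
\[
\int\E_{P^\eps}\big(\hat\varphi_n-\psi(\eps)\big)^2\lambda(\eps)\dd\eps\geq
\frac{\big(\int\psi'\lambda\big)^2}{\int\mathcal I_n\lambda+\int\lambda'^2/\lambda}.
\]
Choose $\lambda$ with $\int\lambda'^2/\lambda<\infty$, multiply by $n$, and
insert \eqref{eq:info}. The integrand defining $I_q(h)$ is bounded and
continuous. So $I_{q_n^\eps}(h)$ converges boundedly as $n\to\infty$, to a
limit that tends to $I_q(h)$ as $\eps\to0$. Let $n\to\infty$, then $a\to0$.
\end{proof}

The second result is the upper bound. It involves vector fields, which are
dual to the gradients in \eqref{eq:Vstar}. Let $H^1(\pi)$ be the space of
vector fields $\Psi$ such that $\Psi$ and its Jacobian matrix $\partial\Psi$
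lie in $L^2(\pi)$. The adjoint of the gradient in $L^2(\pi)$ is
\[
\nabla^*\Psi:=\beta\,\nabla F\cdot\Psi-\dive\Psi .
\]
Set
\[
Q(\Psi):=\beta^2\int\Psi^\top C\,\Psi\dd\pi,\qquad
B(\Psi):=\norm{\partial\Psi}^2+\norm{\nabla^*\Psi}^2 .
\]
The letter $c$ denotes absolute constants.

\begin{thm}\label{thm:upper}
Run Gibbs TANGO with any oracle, starting from $\mu$. Let $\Psi\in H^1(\pi)$
and $\varphi=\nabla^*\Psi$. Then for every $n>0$,
\begin{equation}\label{eq:upper}
n\,\E\hat\varphi_n^2\leq\Big(1+\frac c{M^2r}\Big)Q(\Psi)
+c\Big(r+\frac1n\Big)M\beta^2G^2\norm\Psi^2+\frac cr\,B(\Psi).
\end{equation}
\end{thm}

The proof uses the test function
\[
W(\theta,v):=\frac\beta{2\sigma^2}\;v\cdot\Psi(\theta),
\]
which lies in $\Dom$ and satisfies $\Pi W=0$. The point of the next lemma is
that the friction term of \eqref{eq:tango} cancels when the forward and
backward jumps are averaged. This leaves a remainder $Z$ of relative size
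$1/M$ rather than $1/\sqrt M$. Rare redraws are then enough to control $Z$,
without affecting the leading constant.

\begin{lem}\label{lem:test}
There is $Z\in L^2(\mu)$ such that, for all $f\in\Dom$,
\begin{equation}\label{eq:test}
\ip W{\cL f}=-\ip{\nabla^*\Psi}f-\tfrac12\,\E\big[(W^+-W)(f^+-f)\big]
-\ip{Z+rW}{f^\perp}.
\end{equation}
Moreover, with $Q=Q(\Psi)$ and $B=B(\Psi)$,
\begin{gather}
\norm W^2\leq12M\beta^2G^2\norm\Psi^2,\qquad
\norm Z^2\leq cB+cQ/M^2,\label{eq:est1}\\
\E(W^+-W)^2\leq(1+c/M)\,Q+cMB .\label{eq:est2}
\end{gather}
\end{lem}

\begin{proof}
Since $2\sigma^2=\gamma\bar\tau$ and $\beta\,\dt=2$, we have
\begin{equation}\label{eq:W}
W^+-W=\beta\frac{\omega^+}{\bar\tau}\,g\cdot\Psi,\qquad
W-W^-=\beta\frac{\omega^-}{\bar\tau}\,g\cdot\Psi,\qquad
\cT W=-\frac{v^\top\partial\Psi\,v}{\sigma^2}.
\end{equation}
Apply \eqref{eq:ibp} with $h=W$, and write
$f^+=\frac12(f^+-f)+\frac12f+\frac12f^+$. For the last piece,
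\eqref{eq:tilt} gives $\E[(W^+-W)f^+]=\E[(1+2s)(W-W^-)f]$. We obtain
\[
\ip W{\cL f}=-\ip Yf-\tfrac12\,\E\big[(W^+-W)(f^+-f)\big]-r\ip W{f^\perp},
\]
where
\[
Y:=-\frac{v^\top\partial\Psi\,v}{\sigma^2}
+\frac\beta{\bar\tau}\,\E_g[\bar\omega\;g\cdot\Psi],\qquad
\bar\omega:=\frac{\omega^++(1+2s)\,\omega^-}2 .
\]
By \eqref{eq:omegamean},
$\Pi Y=-\dive\Psi+\beta\nabla F\cdot\Psi=\nabla^*\Psi$. So \eqref{eq:test}
holds with $Z:=Y^\perp$.

We turn to the estimates. First,
$\norm W^2=\beta^2\norm\Psi^2/(4\sigma^2)$ and $1/\sigma^2\leq48MG^2$. Next,
$\beta\nabla F\cdot\Psi=\nabla^*\Psi+\dive\Psi$ and
$J=C+\nabla F\nabla F^\top$, so
\begin{equation}\label{eq:JC}
\norm{\beta\nabla F\cdot\Psi}^2\leq2dB,\qquad
\beta^2\int\Psi^\top J\,\Psi\dd\pi\leq Q+2dB .
\end{equation}
For each $g$, \eqref{eq:omegamean} gives
$\int(\omega^+/\bar\tau)^2\dd\nu\leq1+c/M$. With \eqref{eq:W}, \eqref{eq:JC}
and $d\leq M$, this proves \eqref{eq:est2}.

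By \eqref{eq:omega}, $\bar\omega=\tau(v)(1-s)(1+s)+O(s^2+1/M)$. Thus
$e:=\bar\omega-\tau(v)$ is $O(s^2+1/M)$, and \eqref{eq:mom2} gives
$\int e^2\dd\nu\leq c/M^2$ for each $g$. Now
\[
Z=\Big(\dive\Psi-\frac{v^\top\partial\Psi\,v}{\sigma^2}\Big)
+\Big(\frac{\tau(v)}{\bar\tau}-1\Big)\beta\nabla F\cdot\Psi
+\frac\beta{\bar\tau}\,\E_g[e\;g\cdot\Psi].
\]
The first term has squared norm at most $2B$, by \eqref{eq:mom2}. The second
has squared norm at most $c\,d^2B/M^2$, by \eqref{eq:mom1} and \eqref{eq:JC}.
The third has squared norm at most $c(Q+2dB)/M^2$, by Cauchy--Schwarz in $g$
and \eqref{eq:JC}. Since $d\leq M$, this proves the bound on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f_t:=\int_0^te^{u\cL}\varphi\dd u$. Then $f_t\in\Dom$ and
$\partial_tf_t=\cL f_t+\varphi$. By stationarity,
\[
\mathcal V:=\E\Big(\int_0^n\varphi(\theta_t)\dd t\Big)^2
=2\int_0^n\ip\varphi{f_t}\dd t .
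\]
We compute the right-hand side in two ways. Differentiating $\norm{f_t}^2$
and using \eqref{eq:energy} gives
\begin{equation}\label{eq:V1}
\mathcal V=\norm{f_n}^2
+\int_0^n\Big(\E(f_t^+-f_t)^2+2r\norm{f_t^\perp}^2\Big)\dd t .
\end{equation}
On the other hand $\ip W\varphi=0$, so
$\ip W{f_n}=\int_0^n\ip W{\cL f_t}\dd t$. Then \eqref{eq:test} gives
\begin{equation}\label{eq:V2}
\mathcal V=-2\ip W{f_n}
-\int_0^n\Big(\E\big[(W^+-W)(f_t^+-f_t)\big]+2\ip{Z+rW}{f_t^\perp}\Big)\dd t .
\end{equation}
Apply Cauchy--Schwarz to the three terms of \eqref{eq:V2} jointly, matching
them with those of \eqref{eq:V1}:
\[
\mathcal V^2\leq\mathcal V\,\Big(4\norm W^2+n\,\E(W^+-W)^2
+\frac{2n}r\norm{Z+rW}^2\Big).
\]
Therefore
\[
n\,\E\hat\varphi_n^2=\frac{\mathcal V}n\leq\E(W^+-W)^2
+4\Big(r+\frac1n\Big)\norm W^2+\frac4r\norm Z^2 .
\]
Insert \eqref{eq:est1} and \eqref{eq:est2}, and use $M\leq1/r$.
\end{proof}

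It remains to show that the best vector field is regular, uniformly in
$\beta$. Below, $K$ denotes polynomials in $d$, $G$ and $\Lambda$.

\begin{lem}\label{lem:field}
Under the assumptions of Theorem~\ref{thm:main}, and for $\beta\geq1$, there
is $\Psi\in H^1(\pi)$ with $\nabla^*\Psi=\varphi-\pi(\varphi)$ and
\[
Q(\Psi)=V_*(\varphi),\qquad\beta^2\norm\Psi^2\leq\Lambda V_*(\varphi),\qquad
B(\Psi)\leq K\big(\Var_\pi\varphi+V_*(\varphi)/\beta\big).
\]
\end{lem}

\begin{proof}
By the Lax--Milgram theorem, there is a function $h_*$ in the Sobolev space
$H^1$ of the torus such that
\[
\int\nabla h_*^\top C^{-1}\nabla h\dd\pi=\Cov_\pi(\varphi,h)
\qquad\text{for all }h\in H^1 .
\]
This equation is uniformly elliptic, with Lipschitz coefficients and
right-hand side in $L^2$. Hence $h_*\in H^2$ \cite[Theorem~8.8]{GT01}.

Set $\Psi:=C^{-1}\nabla h_*$, so that $\nabla^*\Psi=\varphi-\pi(\varphi)$. By
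Cauchy--Schwarz and the density of smooth functions in $H^1$, the supremum
\eqref{eq:Vstar} equals
$\beta^2\int\nabla h_*^\top C^{-1}\nabla h_*\dd\pi=Q(\Psi)$. The bound on
$\norm\Psi$ follows from $C\succcurlyeq\Lambda^{-1}\Id$.

For smooth fields,
$\partial_i\nabla^*\Psi=\nabla^*\partial_i\Psi+\beta(\nabla^2F\,\Psi)_i$. Two
integrations by parts then give Bochner's identity
\begin{equation}\label{eq:bochner}
\norm{\nabla^*\Psi}^2=\int\tr\big[(\partial\Psi)^2\big]\dd\pi
+\beta\int\Psi^\top\nabla^2F\,\Psi\dd\pi ,
\end{equation}
which extends to $H^1(\pi)$ by density.

For our field, $\partial\Psi=A+E$ with $A=C^{-1}\nabla^2h_*$ and
$|E|\leq K|\Psi|$. The matrix $C^{1/2}AC^{-1/2}$ is symmetric, and $C$ has
condition number at most $\kappa:=G^2\Lambda$. Therefore
$|A|^2\leq\kappa\tr A^2$, and
\[
\tr\big[(A+E)^2\big]\geq\frac{|A|^2}\kappa-2|A||E|-|E|^2
\geq\frac{|A|^2}{2\kappa}-(2\kappa+1)|E|^2 .
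\]
By \eqref{eq:bochner}, the integral of the left-hand side is at most
$\Var_\pi\varphi+\beta\Lambda\norm\Psi^2$. So
$\norm{\partial\Psi}^2\leq K(\Var_\pi\varphi+\beta\norm\Psi^2)$, which gives
the bound on $B(\Psi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from \eqref{eq:LAM} by taking the supremum over $h$.

For part 2, note that $\pi\leq q$ fails, since these are distinct probability
measures. So there is a smooth $\chi$ with
$\int\chi^2(C^{-1})_{11}\dd q<\int\chi^2(C^{-1})_{11}\dd\pi$. Let $x$ be the
first coordinate of $\theta$. For a frequency $\zeta$ of the torus, set
$h_1=\chi\cos(\zeta x)/\zeta$ and $h_2=\chi\sin(\zeta x)/\zeta$. As
$\zeta\to\infty$, the sum $\sum_i\nabla h_i^\top C^{-1}\nabla h_i$ tends
uniformly to $\chi^2(C^{-1})_{11}$. Hence $I_q(h)<I_\pi(h)$ for some smooth
$h$.

The function $\varphi:=\beta^{-2}\nabla^*(C^{-1}\nabla h)$ is bounded, and
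$\Cov_\pi(\varphi,h)=V_*(\varphi)=I_\pi(h)$. By \eqref{eq:LAM},
$\cR(\varphi)\geq I_\pi(h)^2/I_q(h)>V_*(\varphi)$.

For part 3, apply Theorem~\ref{thm:upper} to the field of
Lemma~\ref{lem:field}. With the default tuning and $n\geq\beta^{3/4}$, each
of $1/(M^2r)$, $rM$, $M/n$ and $1/(r\beta)$ is at most $\beta^{-1/4}$, while
$1/r=\beta^{3/4}$. This proves the claim for a stationary start.

We now pass to arbitrary starting points and nearby oracles. Take $t_0$ such
that $(t_0-2)\,\dt\,R/2$ exceeds the diameter of the torus. With positive
probability, the interval $[0,t_0]$ contains no query and exactly two
redraws, one in $[0,1]$ and one in $[t_0-1,t_0]$. The density $\nu$ is
bounded below on $|v|\leq R/2$. So, on this event, the law of
$(\theta_{t_0},v_{t_0})$ dominates a fixed multiple of
$\mathrm{d}\theta\otimes\nu$. By Doeblin's argument, the process converges
exponentially fast in total variation, uniformly in the starting point and in
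the oracle.

Consequently, for every oracle $P'$, the distribution $q_n$ tends to $\pi'$,
and
\[
n\,\E_{P'}\big(\hat\varphi_n-\pi'(\varphi)\big)^2\longrightarrow
V(P'):=2\int_0^\infty\Cov\big(\varphi(\theta_0),\varphi(\theta_t)\big)\dd t
\]
uniformly in $P'$, where the covariance is that of the stationary process.

If $P'$ is $\rho$-close to $P$, then $|\nabla F'-\nabla F|\leq\rho G$. So
$\pi'\to\pi$ in total variation as $\rho\to0$, and Gibbs TANGO is a sampler.
Moreover, the two stationary processes can be coupled to agree up to time
$t$, except with probability $\norm{\pi'-\pi}_{\mathrm{TV}}+\rho t$. By
dominated convergence $V(P')\to V(P)$. Thus $\cR(\varphi)=V(P)$, and $V(P)$
satisfies \eqref{eq:main} by the stationary case.
\end{proof}

\paragraph{Regular models, bouncy particles, and the natural Langevin limit.}
The three statements below are proved in the Appendix. The first one makes
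the bounds explicit for a regular model.

\begin{cor}\label{cor:epoch}
Fix an oracle on $\R^d$. Assume that $F$ has a minimizer $\theta_*$ with
$\inf_{|\theta-\theta_*|>\rho}F>F(\theta_*)$ for all $\rho>0$. Assume that
$\nabla^2F$ and $C$ are continuous near $\theta_*$, and are equal at
$\theta_*$ to the same positive definite matrix $H$.

Let $x=\sqrt\beta\,H^{1/2}(\theta-\theta_*)$ and $\varphi(\theta)=\phi(x)$,
where $\phi$ is a fixed bounded function. Let $a_k$ be the variance, under
$\mathcal N(0,\Id)$, of its Hermite component of degree $k$. Let
$\beta\to\infty$ with $n/\beta\to t\in(0,\infty)$. Then stationary Gibbs
TANGO with the default tuning satisfies
\[
\limsup\Var\hat\varphi_n\leq\sum_{k\geq1}\frac{a_k}{tk}\leq\frac{\Var\phi}t ,
\]
whereas every unbiased algorithm with $q_n=\pi$ satisfies
\[
\liminf\Var\hat\varphi_n\geq\sum_{k\geq1}\frac{a_k}{1+tk}.
\]
Without the condition $q_n=\pi$, the lower bound $a_1/(1+t)$ still holds.
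\end{cor}

The term $k=1$ corresponds to the covariance $H^{-1}/n$ for the mean of
$\theta$, which is the classical efficient covariance of \cite{Ama98,PJ92}.
The terms $k\geq2$ give the cost of learning the shape of the posterior.

Next, consider the bouncy particle sampler, simulated by thinning with the
same bound $G$. It moves with velocity $u/(\beta G)$, where $u$ is a unit
vector. At rate $1$ it queries $g$, and with probability
$p=(g\cdot u)_+/G$ it reflects $u$ in the hyperplane orthogonal to $g$. The
direction $u$ may also be redrawn uniformly at any constant rate. The product
of $\pi$ and the uniform law is invariant \cite{BVD18,PGCP17}.

\begin{prop}\label{prop:bps}
Under the assumptions of Theorem~\ref{thm:main}, for every $\beta$ and
$\varphi$, this stationary bouncy particle sampler satisfies
$\liminf_{n\to\infty}n\Var\hat\varphi_n\geq2\sqrt d\;V_*(\varphi)$.
\end{prop}

Finally, we prove the counterpart for sampling of the convergence theorem of
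\cite{Oll17}. It is a Smoluchowski--Kramers limit with state-dependent
friction, as in \cite{HMVW15}, but the metric only has to be measurable.

\begin{thm}\label{thm:langevin}
On the torus, let $F=U/\beta$ with $U$ a fixed Lipschitz function. Assume
that $G$ and $C(\theta)$ do not depend on $\beta$, and that $C$ is uniformly
positive definite. Run stationary Gibbs TANGO with the default tuning. As
$\beta\to\infty$, the finite-dimensional distributions of
$(\theta_{\beta^2t})_{t\geq0}$ converge to those of the stationary diffusion
with Dirichlet form $2\int\nabla f^\top C^{-1}\nabla f\dd\pi$ on $L^2(\pi)$.
\end{thm}

For smooth $U$ and $C$, this is the natural Langevin diffusion
\[
\mathrm{d}\theta=2\big(-C^{-1}\nabla U+\dive C^{-1}\big)\dd t
+2\,C^{-1/2}\dd\mathcal B_t ,
\]
where $\mathcal B_t$ is a Brownian motion. When time is counted in gradients,
its asymptotic variance is exactly $V_*(\varphi)$. The algorithm computes
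none of $C^{-1}$, $C^{-1/2}$ and $\dive C^{-1}$.

\appendix
\section{Additional proofs}

\begin{proof}[Proof of Corollary~\ref{cor:epoch}]
By Laplace's method, the law of $x$ under $\pi$ tends to $\mathcal N(0,\Id)$
in total variation. Let $\norm\cdot_{\mathcal N}$ be the Gaussian $L^2$ norm,
and let $\phi_k$ be the Hermite components of $\phi$. We may assume
$\phi_0=0$. We use three standard facts. Smooth compactly supported functions
are dense in the Gaussian Sobolev space $H^1$. The operator
$D\psi:=x\cdot\psi-\dive\psi$ is continuous from $H^1$ to $L^2$. Finally,
$D\nabla\phi_k=k\phi_k$.

Let $\psi$ be a smooth compactly supported vector field, and set
$\Psi:=\beta^{-1/2}H^{-1/2}\psi(x)$. Then $\nabla^*\Psi\to D\psi$ uniformly
in $x$, and
\[
Q(\Psi)=\beta\big(\norm\psi_{\mathcal N}^2+o(1)\big),\qquad
\beta^2\norm\Psi^2=O(\beta),\qquad B(\Psi)=O(1).
\]
Apply Theorem~\ref{thm:upper} to $\nabla^*\Psi$. By stationarity, the time
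average of the remainder $\varphi-\pi(\varphi)-\nabla^*\Psi$ has $L^2$ norm
at most that of the remainder itself. Hence
\[
\limsup\,(\Var\hat\varphi_n)^{1/2}\leq
\norm{\phi-D\psi}_{\mathcal N}+\norm\psi_{\mathcal N}/\sqrt t .
\]
Let $\psi$ tend in $H^1$ to $\sum_k\nabla\phi_k/k$. The first term tends to
$0$, and $\norm\psi_{\mathcal N}^2$ tends to $\sum_ka_k/k$.

For the lower bounds, apply \eqref{eq:CR} to $h=\eta(x)$, with $\eta$ smooth
and compactly supported. We have
$\nabla h^\top C^{-1}\nabla h=\beta(|\nabla\eta|^2+o(1))$ uniformly. If
$q_n=\pi$, this gives
\[
\liminf\Var\hat\varphi_n\geq
\frac{\Cov_{\mathcal N}(\phi,\eta)^2}
{\Var_{\mathcal N}\eta+t\norm{\nabla\eta}_{\mathcal N}^2},
\]
and we let $\eta$ tend in $H^1$ to $\sum_k\phi_k/(1+tk)$.

For general $q_n$ the same inequality holds with $\sup|\nabla\eta|^2$ in
place of $\norm{\nabla\eta}_{\mathcal N}^2$. If $a_1>0$, let $\eta$ tend in
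$L^2$ to the linear function $\phi_1/\sqrt{a_1}$, keeping
$|\nabla\eta|\leq1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bps}]
Use the oracles $P^\eps$ from the proof of Theorem~\ref{thm:lower}. The
trajectory is determined by the initial state, the redraws, and the gradients
that cause a reflection. These gradients form a marked point process with
intensity $p\,(1+\eps S)P_{\theta_t}(\mathrm{d}g)$. So the likelihood ratio
of these reduced observations is
\[
\frac{\pi^\eps(\theta_0)}{\pi(\theta_0)}
\prod_{\text{reflections}}(1+\eps S)\;
\exp\Big(-\eps\int_0^n\E_g[pS]\dd t\Big).
\]
The score at $\eps=0$ is $\pi(h)-h(\theta_0)$ plus a compensated sum of
jumps. By stationarity its variance is $\Var_\pi h+n\,\E[pS^2]$, where $u$ is
uniform and independent of $(\theta,g)$. The average of $p$ over $u$ is
$\E|g\cdot u|/(2G)\leq1/(2\sqrt d)$. Thus $\E[pS^2]\leq I_\pi(h)/(2\sqrt d)$.

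The stationary time average is unbiased for each $\eps$. Apply the
Cram\'er--Rao inequality, let $n\to\infty$, and take the supremum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:langevin}]
Here $\pi$ and $\nabla^*$ do not depend on $\beta$, and $J\to C$ in
$L^\infty$. Let $\cL_0$ be the generator of the limiting diffusion. Fix
$\varphi\in L^2(\pi)$, and set
\[
f:=(1-\beta^2\cL)^{-1}\varphi,\qquad
m:=-\frac\beta2\,\Pi\,\E_g\big[(f^+-f)\,g\big].
\]
Lemma~\ref{lem:kick} gives the exact relation $m=-\beta J\,\Pi(vf)$. By
\eqref{eq:energy},
\begin{equation}\label{eq:res}
\norm f^2+\frac{\beta^2}2\,\E(f^+-f)^2+\beta^2r\norm{f^\perp}^2
=\ip\varphi f\leq\norm\varphi^2 .
\end{equation}
By Cauchy--Schwarz, the second term is at least
$2\int m^\top J^{-1}m\dd\pi$. So, along a subsequence, $\Pi f$ and $m$
converge weakly in $L^2(\pi)$, to limits $f_0$ and $m_0$.

Apply \eqref{eq:test} with a fixed $\Psi\in H^1(\pi)$. Its left-hand side
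equals $\beta^{-2}\ip Wf$, which tends to $0$ by \eqref{eq:est1}. By
\eqref{eq:est1} and \eqref{eq:res}, its last term is
\[
O\Big(\frac1{\beta\sqrt r}+\frac1{M\sqrt r}+\sqrt{rM}\Big)=o(1).
\]
In the expression \eqref{eq:W} of $W^+-W$, replacing $\omega^+/\bar\tau$ with
$1$ changes the middle term by $O(M^{-1/2})$, thanks to \eqref{eq:omegamean}
and \eqref{eq:res}. In the limit,
$\ip{\nabla^*\Psi}{f_0}=\int\Psi\cdot m_0\dd\pi$. This means that
$f_0\in H^1$ and $\nabla f_0=m_0$.

Now let $h$ be a smooth function of $\theta$ alone. By \eqref{eq:ibp},
\[
\ip h{f-\varphi}=\beta^2\ip h{\cL f}=2\beta\int\nabla h\cdot\Pi(vf)\dd\pi
=-2\int\nabla h^\top J^{-1}m\dd\pi .
\]
Passing to the limit gives $f_0=(1-\cL_0)^{-1}\varphi$. In particular the
limit does not depend on the subsequence.

By \eqref{eq:res} and weak lower semicontinuity,
\[
\limsup\norm f^2\leq\ip\varphi{f_0}-2\int\nabla f_0^\top C^{-1}\nabla f_0\dd\pi
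=\norm{f_0}^2 .
\]
Since $\ip f{f_0}\to\norm{f_0}^2$, we get $\norm{f-f_0}\to0$, and therefore
also $\norm{\beta^2\cL f-\cL_0f_0}\to0$.

Every element of the domain of $\cL_0$ is such an $f_0$. By the
Trotter--Kato theorem for contraction semigroups on varying spaces
\cite[Chapter~1, Theorem~6.1]{EK86}, these two convergences imply that
$\norm{e^{t\beta^2\cL}\varphi-e^{t\cL_0}\varphi}\to0$ for all $t\geq0$ and
$\varphi\in L^2(\pi)$. Convergence of the finite-dimensional distributions
follows from the Markov property, by induction on the number of times.
\end{proof}

\end{document}
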